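\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Sys}{\mathcal S}
\newcommand{\Cost}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries A Sharp Conditioning Threshold for the Worst-Case Black-Box Cost of Learned Nonlinear Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned Kazantzis--Kravaris--Luenberger (KKL) observers store a state reconstruction in network weights, and their residual-corrected versions also evaluate the plant model online. We determine how well conditioned a class of systems must be for these two resources to avoid the curse of dimensionality. We consider systems on the unit ball of $\R^n$ whose map from initial state to output window is bi-Lipschitz with condition number $\kappa=1+\eps$. The cost of an observer is the number of weight bits and black-box model calls it needs to locate every state within $1/4$. For small $\eps$, the optimal worst-case cost is $\exp(ne^{-(\beta+o(1))/\sqrt\eps})$ up to polynomial factors, with an explicit constant $\beta\approx2.665$. It is therefore exponential for every fixed $\kappa>1$, whatever the architecture or training method. For $\kappa=1+a/\log^2n$, it is polynomial if $a<\beta^2$ and superpolynomial if $a>\beta^2$. The upper bound is attained by an untrained, randomized, sampled-data observer that is exact and input-to-state stable in mean square. For explicitly given models, polynomial-size observers at any fixed $\kappa>1$ would yield polynomial-size circuits for factoring products of two primes of equal length.
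\end{abstract}

\section{Introduction}

A Kazantzis--Kravaris--Luenberger (KKL) observer passes the measurement through a stable filter and reads the state off the filter by inverting an injective map. Under mild distinguishability assumptions, a filter whose order per output is linear in the state dimension $n$ suffices \cite{kk,ap}. The existence theory does not say how large a description of the inverse must be.

Neural networks were brought in to represent the map and its inverse without a grid \cite{ramos,niazi,verif}. Berin-Costain, Liu, and Morris \cite{source} recently added a second resource. Their observer evaluates the plant model online at an internal estimate and feeds the result back. This removes the bias for all values of the weights, and a contraction condition on a tube then gives input-to-state stability (ISS). Since accuracy no longer has to be stored in the networks, one may hope that small networks suffice for well-observable systems of high dimension. Such systems are left as future work in \cite{source}.

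In this paper, we show that this hope fails in the worst case, and we locate the conditioning at which it begins to fail. We charge an observer for the bits in its weights and for its online calls to the model. Training and all other computation are free. The contributions are as follows:
\begin{enumerate}
\item For every fixed observability condition number $\kappa>1$, locating every state of every system in the class costs $e^{\Omega(n)}$. The bound is unconditional and covers all architectures with black-box access to the model.
\item As $\kappa\to1$, we find the leading asymptotics of the logarithm of the exponent. The boundary of polynomial cost is $\kappa-1\sim\beta^2/\log^2n$, where $\beta^2\approx7.102$.
\item For $\kappa$ near $1$, we attain the bound with a randomized observer that has no trained weights, is exact, and is ISS in mean square. Thus training does not move the threshold.
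\item We extend the exponential bound to scalar outputs, on the product of a ball and a circle. For explicit models we obtain a superpolynomial bound, assuming that factoring is hard for circuits.
\end{enumerate}

Several earlier results are close to ours. Lipschitz injectivity has been established for recurrent latent models \cite{recurrent}, and Newton-type estimators converge from a good initial guess \cite{moraal,paulin}. Our bounds concern finding that guess. Exponential lower bounds are known for particular methods, including particle filters \cite{snyder} and cold-start Markov chains \cite{bandeira}. Inverting a general network is NP-hard \cite{lei}. Pareek and Risteski \cite{pareek} show that strongly invertible bijections admit small encoders, while noninvertible maps can be cryptographically hard. Our hard maps are almost isometries, though not onto. We know of no earlier lower bound for arbitrary observers under a bi-Lipschitz observability assumption.

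The proofs borrow several ideas. Hiding a direction from an oracle is classical \cite{ny}. The link between small strain, bounded mean oscillation, and logarithmic spirals is due to John \cite{john}, and high-dimensional almost isometries that are far from linear appear in \cite{matouskova,kalton}. Weights are handled by the permutation-inversion argument of \cite{yao,gt}. Our observer uses an exponentially weighted particle mean, as in consensus-based optimization \cite{cbo}.

\section{Observers with weights and model calls}

\subsection{System and condition number}

Consider
\begin{equation}\label{eq:system}
\dot x=f(x),\qquad m=h(x)+v,
\end{equation}
with smooth $f:\R^n\to\R^n$ and $h:\R^n\to\R^{n_y}$, and a deterministic, measurable, essentially bounded disturbance $v$. The closed unit ball $\X$ is assumed positively invariant, and $\phi_t$ denotes the flow. Let $\Y=L^2([0,1];\R^{n_y})$. The \emph{observability map} is
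\[
H:\X\to\Y,\qquad H(x)(t)=h(\phi_t(x)).
\]
We write $|\cdot|$ for Euclidean and Hilbert norms. The class $\Sys(n,\kappa)$ consists of the systems, with any $n_y$, for which
\begin{equation}\label{eq:cond}
\kappa^{-1}|x-x'|\le|H(x)-H(x')|\le|x-x'|
\end{equation}
on $\X$, and for which $f$ has a Lipschitz constant $L\le n$ on $\X$. The upper constant in \eqref{eq:cond} normalizes the output. For a linear system so normalized, the least $\kappa^2$ is the condition number of the observability Gramian.

\subsection{The cost of an observer}

A \emph{design} is a causal, possibly randomized algorithm with a parameter $\theta\in\{0,1\}^S$. It may depend on $n$ and $\kappa$. It reads $m$ and may make \emph{model calls}. A call at $p\in\R^n$ returns $f$ and $h$ on the closed ball of radius $1/n$ about $p$. If $p\in\X$, it also returns the solution from $p$ and its output on $[0,1]$. The design has no other access to the system.

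A design \emph{succeeds with $T$ calls} if every system in $\Sys(n,\kappa)$ has a parameter $\theta$ with the following property. For every $x(0)\in\X$ and $v\equiv0$, with probability at least $2/3$, the algorithm stops at some time $t$ after at most $T$ calls and returns $\hat x$ with $|\hat x-x(t)|\le1/4$. Define
\begin{equation}\label{eq:cost}
\Cost(n,\kappa):=\min\,(1+S+T)
\end{equation}
over all successful designs. The dependence of $\theta$ on $(f,h)$ is arbitrary, so every training procedure is allowed. The latent dimension and the time $t$ are unrestricted.

\subsection{Learned KKL observers}

The residual-corrected observer of \cite{source} is
\begin{equation}\label{eq:rc}
\begin{aligned}
\dot z&=\varphi(z,m)+\frac{\partial\hat{\mathcal T}}{\partial x}(p)f(p)-\varphi\bigl(\hat{\mathcal T}(p),h(p)\bigr),\\
p&=Q_0(z),\qquad \hat x=Q(z),
\end{aligned}
\end{equation}
where $\varphi$, $\hat{\mathcal T}$, $Q_0$, and $Q$ are networks and the vector field is locally Lipschitz in $z$.

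\begin{proposition}[KKL observers are designs]\label{prop:kkl}
Fix an architecture in which $S$ bits describe the networks and $z(0)$, and fix $t_*,\ell>0$. Suppose that every system in $\Sys(n,\kappa)$ has weights such that, for all $x(0)\in\X$ and $v\equiv0$, the curve $p|_{[0,t_*]}$ has length at most $\ell$ and $|\hat x(t_*)-x(t_*)|\le1/4$. Then $2+S+n\ell\ge\Cost(n,\kappa)$. For the uncorrected dynamics $\dot z=\varphi(z,m)$, no length bound is needed and $1+S\ge\Cost(n,\kappa)$.
\end{proposition}

\begin{proof}
Call the model at $p(0)$, and again whenever $p$ has traveled a further length $1/n$. These calls, at most $1+n\ell$ in number, determine the solution of \eqref{eq:rc} up to $t_*$. The uncorrected dynamics need no calls.
\end{proof}

\section{The conditioning threshold}

\subsection{Notation and main theorem}

Logarithms are natural. For a function $g$ on an interval $I$, let $g_I$ be its mean, and let $\Var_Ig$ be the mean of $|g-g_I|^2$. Set
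\begin{equation}\label{eq:beta}
b:=1+\max_{s\ge0}\frac{s^2}{\cosh^2s}\approx1.4392,\qquad \beta:=\pi\sqrt{b/2}.
\end{equation}

\begin{theorem}[Cost of nonlinear observation]\label{thm:main}
For every $\eta\in(0,1)$ there are $\eps_0,C>0$ such that, for all $n\ge1$ and $0<\eps\le\eps_0$,
\begin{align}
\Cost(n,1+\eps)&\ge\tfrac12\exp\bigl(ne^{-(\beta+\eta)/\sqrt\eps}\bigr),\label{eq:lower}\\
\Cost(n,1+\eps)&\le Cn^3\exp\bigl(ne^{-(\beta-\eta)/\sqrt\eps}\bigr).\label{eq:upper}
\end{align}
In particular:
\begin{enumerate}
\item for each $\kappa>1$ there is $c_\kappa>0$ with $\Cost(n,\kappa)\ge\frac12e^{c_\kappa n}$ for all $n$;
\item if $0<a<\beta^2$, then $\Cost(n,1+a/\log^2n)=O(n^3)$;
\item if $a>\beta^2$, then
\[
\Cost(n,1+a/\log^2n)=\exp\bigl(n^{1-\beta/\sqrt a+o(1)}\bigr).
\]
\end{enumerate}
\end{theorem}

Part 1) follows from \eqref{eq:lower} because $\Sys(n,\kappa)$ grows with $\kappa$. Parts 2) and 3) follow by substituting $\eps=a/\log^2n$ and taking $\eta$ small. We prove \eqref{eq:lower} in Section~\ref{sec:lower} and \eqref{eq:upper} in Section~\ref{sec:upper}.

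Both proofs rest on one geometric fact. The chords of an almost isometric curve need a ratio of scales $\delta\approx e^{-\beta/(2\sqrt\eps)}$ to turn through a right angle. Before that happens, the output error still points toward the true state. Advancing a relative distance $\delta$ in an unknown direction of $\R^n$ takes roughly $e^{\delta^2n}$ random trials.

\subsection{How fast an almost isometric curve can turn}

\begin{lemma}[Extremality of the logarithm]\label{lem:log}
The maximum of $\Var_I\log|t|$ over bounded intervals $I$ is $b$. Moreover, there is an absolute constant $C_0$ with the following property. If a Hilbert-valued $g\in L^2[-1,1]$ has $\Var_Ig\le V^2$ on every subinterval, then for $0<s\le1$,
\begin{equation}\label{eq:drift}
|g_{[-s,s]}-g_{[-1,1]}|\le V\bigl(b^{-1/2}\log(1/s)+C_0\bigr).
\end{equation}
\end{lemma}

\begin{proof}
After scaling and reflection, $I=[a,1]$ with $-1\le a<1$. Direct integration gives
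\[
\Var_I\log|t|=1-\frac{a\log^2|a|}{(1-a)^2},
\]
with value $1$ at $a=0$. This is at most $1$ for $a\ge0$, and equals $1+s^2/\cosh^2s$ for $a=-e^{-2s}$. The maximum is therefore $b$, attained on some $I_*\subset[-1,1]$.

To prove \eqref{eq:drift}, we may take $g$ scalar by projecting it on a unit vector. We may also take it even, because $\Var_I^{1/2}$ is a seminorm and symmetrization preserves the two means. Let $w$ equal $(\log|t|-\mu)/|I_*|$ on $I_*$ and $0$ elsewhere, where $\mu$ is the mean of $\log|t|$ on $I_*$. Then $\int w=0$ and $\int w\log|t|\,dt=b$. By Cauchy--Schwarz,
\begin{equation}\label{eq:dual}
\Bigl|\int w(t)g(ut)\,dt\Bigr|\le\sqrt b\,V,\qquad 0<u\le1.
\end{equation}
Put $G(s)=\int w(t)\int_{|t|}^1g(su)\,\frac{du}u\,dt$. Since $g$ is even,
\[
\int_s^1\!g(ut)\frac{du}u=\int_s^1\!g(u)\frac{du}u+\int_{|t|}^1\!\bigl(g(su)-g(u)\bigr)\frac{du}u.
\]
Integrating \eqref{eq:dual} against $du/u$ on $[s,1]$ and using $\int w=0$ gives
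\[
|G(s)-G(1)|\le\sqrt b\,V\log(1/s).
\]
The function $W(u)=u^{-1}\int_{-u}^u|w|$ is $O(1+\log(1/u))$, so it lies in $L^2(0,1)$. Subtracting $g_{[-s,s]}$ from $g(su)$ in the definition of $G$ and exchanging the integrals, we get
\begin{align*}
|G(s)+b\,g_{[-s,s]}|&\le\int_0^1|g(su)-g_{[-s,s]}|\,W(u)\,du\\
&\le V\|W\|_{L^2}.
\end{align*}
This proves \eqref{eq:drift} with $C_0=2\|W\|_{L^2}/b$.
\end{proof}

Call a curve $\gamma$ in a Hilbert space \emph{$\eps$-straight} if
\[
(1-\eps)|t-t'|\le|\gamma(t)-\gamma(t')|\le|t-t'|.
\]
Its derivative $g$ satisfies $|g|\le1$ and $|g_I|\ge1-\eps$. Hence, on every interval,
\begin{equation}\label{eq:var}
\Var_Ig\le1-(1-\eps)^2\le2\eps.
\end{equation}

\begin{lemma}[Turning bound]\label{lem:turn}
Fix $\beta'\in(0,\beta)$. If $\gamma$ is $\eps$-straight on $[-1,1]$ and $e^{-\beta'/(2\sqrt\eps)}\le s\le1$, then the angle between $\gamma(s)-\gamma(-s)$ and $\gamma(1)-\gamma(-1)$ is at most $\pi\beta'/(2\beta)+o(1)$ as $\eps\to0$, uniformly in $\gamma$ and $s$.
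\end{lemma}

\begin{proof}
Let $J=\lceil\eps^{-1/4}\rceil$, and let $g_j$ be the mean of $\gamma'$ on $[-s^{j/J},s^{j/J}]$ for $0\le j\le J$. By \eqref{eq:var} and a rescaling of \eqref{eq:drift},
\[
|g_{j+1}-g_j|\le\Delta:=\sqrt{2\eps}\Bigl(\frac{\log(1/s)}{J\sqrt b}+C_0\Bigr)=O(\eps^{1/4}).
\]
As $|g_j|\ge1-\eps$, the angle between consecutive means is at most $2\arcsin\frac{\Delta}{2(1-\eps)}=(1+o(1))\Delta$. Sum the $J$ angles and use $\sqrt{2/b}=\pi/\beta$.
\end{proof}

\begin{lemma}[An extremal spiral]\label{lem:spiral}
For $0<\omega\le1$ there are $\delta\in[\frac1{30}e^{-\pi/(2\omega)},1)$ and a smooth $(b\omega^2/2)$-straight curve $\gamma=(\gamma_1,\gamma_2):\R\to\R^2$ such that
\begin{equation}\label{eq:spiral}
\gamma(t)=(t,0)\ \text{ for }|t|\le\delta,\qquad\gamma_1(1)=0.
\end{equation}
\end{lemma}

\begin{proof}
Fix a smooth probability density supported in $[-1,1]$ and rescale it to $[-\delta,\delta]$. Let $\Lambda$ be its convolution with $\max\{\log(|t|/2\delta),0\}$. Neither truncation nor averaging of translates increases the supremum of the variances over intervals, so $\Var_I\Lambda\le b$. Also $\Lambda=0$ on $[-\delta,\delta]$, and $\Lambda(t)\ge\log(|t|/4\delta)$.

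Define $\gamma(0)=0$ and $\gamma'=(\cos\omega\Lambda,\sin\omega\Lambda)$. On any interval,
\[
|(\gamma')_I|\ge\bigl(\cos\omega(\Lambda-\Lambda_I)\bigr)_I\ge1-b\omega^2/2,
\]
which gives straightness.

It remains to choose $\delta$. The mean $\Lambda_{[0,1]}$ is continuous in $\delta$, vanishes at $\delta=1$, and is at least $\log(1/4\delta)-1$. Since $4e^2<30$, it equals $\pi/(2\omega)+1$ at some $\delta_1\in[\frac1{30}e^{-\pi/(2\omega)},1)$. There Taylor's formula gives
\[
\gamma_1(1)\le\cos(\pi/2+\omega)+b\omega^2/2<0.
\]
At $\delta=1$ we have $\gamma_1(1)=1$, so $\gamma_1(1)=0$ for some $\delta\in(\delta_1,1)$.
\end{proof}

\section{Well-conditioned systems with no small observer}\label{sec:lower}

\subsection{Two known tools}

We need many almost orthogonal directions. There is an absolute $c_1>0$ with the following property. If $0<\zeta\le1/2$, $N\ge1/\zeta$, $k\ge1$, and $2k\log N\le c_1\zeta^2n$, then there are unit vectors $u_1,\dots,u_N\in\R^n$ with
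\begin{equation}\label{eq:rip}
|\ip{u_i}{u_j}|\le(2k)^{-1/2}\ \ (i\ne j),\qquad\|G_J-I\|\le\zeta
\end{equation}
for every index set $J$ of size at most $2k$. Here $G_J$ is the Gram matrix of $(u_i)_{i\in J}$ and the norm is spectral. To see this, take independent entries $\pm n^{-1/2}$. A given pair fails with probability at most $2e^{-n/(4k)}$, by Hoeffding's inequality. A given $J$ fails with probability at most $2(C/\zeta)^{2k}e^{-c\zeta^2n}$, for absolute $c,C>0$ \cite[Lem.~5.1]{rip}. A union bound gives \eqref{eq:rip}.

The second tool is due to Yao \cite{yao} and to Gennaro and Trevisan \cite{gt}. We include the counting proof of \cite{gt}.

\begin{lemma}[Inverting permutations]\label{lem:perm}
Suppose that a randomized algorithm receives $S$ bits depending on a permutation $\sigma$ of $\{1,\dots,N\}$ and evaluates $\sigma$ at most $q$ times. If, for all $\sigma$ and $j$, it recovers $j$ from $\sigma(j)$ with probability at least $2/3$, then $1+S+q\ge\sqrt N/8$.
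\end{lemma}

\begin{proof}
Assume $q+1\le\sqrt N/8$. By averaging, we can fix the random choices so that at least a third of all permutations are inverted on at least $N/2$ inputs. For such a $\sigma$, start from the pool of successful inputs. Repeatedly move its least element to a set $Y$, and delete from the pool the answers received during the run on that element. This can be done $A=\lceil N/(2q+2)\rceil\ge4\sqrt N$ times, and we stop there.

The $S$ bits, the set $Y$, and the values of $\sigma^{-1}$ outside $Y$ determine $\sigma$. Indeed, run the algorithm on each $y\in Y$ in increasing order. No answer is a later element of $Y$, so a query whose answer is not yet known must be $\sigma^{-1}(y)$. If there is no such query, the run finishes and returns $\sigma^{-1}(y)$.

Thus $N!/3\le2^S\binom NAN!/A!$, which gives
\[
3\cdot2^S\ge\bigl(A^2/(e^2N)\bigr)^A\ge2^A.
\]
Hence $S\ge4\sqrt N-2$.
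\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of \eqref{eq:lower}]
Put $D=ne^{-(\beta+\eta)/\sqrt\eps}$. Since $\Cost\ge1$, we may assume $D\ge\log2$. Throughout, $\eps$ is small in terms of $\eta$ alone. There are four steps.

\emph{Step 1 (parameters).} Apply Lemma~\ref{lem:spiral} with $\omega=\pi\sqrt\eps/(\beta+\eta/2)$. The curve is $\eps'$-straight, where
\[
\eps'=\frac{\beta^2\eps}{(\beta+\eta/2)^2},\qquad\text{and}\qquad\delta^2\ge\frac{e^{-(\beta+\eta/2)/\sqrt\eps}}{900}.
\]
Set
\[
\zeta=\eps^2,\qquad k=\lceil72/\delta^2\rceil,\qquad N=\bigl\lfloor e^{c_1\zeta^2n/(2k)}\bigr\rfloor.
\]
The last exponent is at least an absolute constant times $\eps^4e^{\eta/(2\sqrt\eps)}D$, so $\log N\ge D/\eps$. Since $\log k=O(\eps^{-1/2})$ and $D\ge\log2$,
\begin{equation}\label{eq:sizes}
N\ge1/\zeta,\qquad\sqrt N/(8k)\ge e^D,\qquad1/n\le\delta/2.
\end{equation}
Fix vectors satisfying \eqref{eq:rip}, and define
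\[
A(x)=\{i:|\ip x{u_i}|>\delta/2\}.
\]
If $|x|\le3$, then $A(x)$ has fewer than $k$ elements. Otherwise $k$ of them would give $18<\sum\ip x{u_i}^2\le(1+\zeta)|x|^2\le18$.

\emph{Step 2 (the systems).} For a permutation $\sigma$, define $H_\sigma:\R^n\to\R^{2n}$ by
\begin{equation}\label{eq:hard}
H_\sigma(x)=\begin{bmatrix}x+\sum_i\bigl(\gamma_1(t_i)-t_i\bigr)u_i\\[2pt]\sum_i\gamma_2(t_i)\,u_{\sigma(i)}\end{bmatrix},\quad t_i=\ip x{u_i}.
\end{equation}
Thus each direction $u_i$ is bent toward the label $u_{\sigma(i)}$ in the second block. Terms with $|t_i|\le\delta$ vanish. By \eqref{eq:spiral} and \eqref{eq:rip},
\begin{equation}\label{eq:tip}
H_\sigma(u_j)=\bigl(0,\ \gamma_2(1)\,u_{\sigma(j)}\bigr).
\end{equation}
Let $\chi$ be a fixed smooth radial cutoff equal to $1$ on $\X$ and to $0$ for $|x|\ge2$. Take
\begin{equation}\label{eq:hardsys}
f=0,\qquad h=(1+8\zeta)^{-1/2}\chi H_\sigma.
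\end{equation}

\emph{Step 3 (conditioning).} Fix $x,x'\in\X$, and put $w=x-x'$ and $J=A(x)\cup A(x')$. Define $s,s_1,s_2\in\R^J$ to have entries $t_i-t_i'$, $\gamma_1(t_i)-\gamma_1(t_i')$, and $\gamma_2(t_i)-\gamma_2(t_i')$, respectively. Expanding the square gives
\begin{multline*}
|H_\sigma(x)-H_\sigma(x')|^2=|w|^2+2s^\top(s_1-s)\\
+(s_1-s)^\top G_J(s_1-s)+s_2^\top G_{\sigma(J)}s_2.
\end{multline*}
Replacing both Gram matrices by $I$ turns the right side into $|w|^2-|s|^2+|s_1|^2+|s_2|^2$. Straightness gives
\[
(1-2\eps')|s|^2\le|s_1|^2+|s_2|^2\le|s|^2,
\]
and \eqref{eq:rip} gives $|s|^2\le(1+\zeta)|w|^2$. The replacement therefore causes an error of at most $\zeta(|s_1-s|^2+|s_2|^2)\le4\zeta|s|^2\le8\zeta|w|^2$. Hence
\[
1-2\eps'(1+\zeta)-8\zeta\le\frac{|H_\sigma(x)-H_\sigma(x')|^2}{|x-x'|^2}\le1+8\zeta.
\]
The observability map of \eqref{eq:hardsys} thus has upper Lipschitz constant at most $1$ and lower constant at least $1-\eps'-O(\eps^2)$. The latter exceeds $1/(1+\eps)$, because $\eps'/\eps<1$ is fixed. So all these systems lie in $\Sys(n,1+\eps)$.

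\emph{Step 4 (an observer inverts $\sigma$).} Take a successful design, and give it the parameter belonging to the system with permutation $\sigma$. Given $\sigma(j)$, we simulate it for $x(0)=u_j$. The measurement is known for all time from \eqref{eq:tip}. A call at $|p|>3$ returns zero. For $|p|\le3$, only terms with $i\in A(p)$ can be nonzero within distance $1/n\le\delta/2$ of $p$. Such a call is therefore answered with at most $k$ evaluations of $\sigma$.

The $u_i$ are more than $1$ apart, so an estimate within $1/4$ identifies $j$. Lemma~\ref{lem:perm} gives $1+S+kT\ge\sqrt N/8$, and \eqref{eq:sizes} gives $1+S+T\ge e^D$.
\end{proof}

\begin{remark}[Smoothness and local guarantees]
For fixed $\eps$, each derivative of $h$ in \eqref{eq:hardsys} is bounded in operator norm independently of $n$. Indeed, at most $k$ terms of \eqref{eq:hard} are nonzero near any point of the support of $\chi$, and neither $k$ nor $\gamma$ depends on $n$. The lower bound is consistent with the ISS theorem of \cite{source}, which assumes that the observer starts in a tube around the true state. It limits the cost of reaching such a tube.
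\end{remark}

\section{A matching observer without training}\label{sec:upper}

\subsection{Particle update}

Fix $\eta\in(0,1)$. Constants $\tau$, $K$, and $C_1$, depending only on $\eta$, are chosen in the proof below. Set
\begin{gather*}
c=\tfrac12\sin\frac{\pi\eta}{8\beta},\qquad\delta=e^{-(\beta-\eta/2)/(2\sqrt\eps)},\\
\alpha=\max\{1,\,4K\delta\sqrt n/c\},\qquad M=\lceil C_1ne^{4\alpha^2}\rceil.
\end{gather*}
Let $\Pi$ be the projection onto $\X$.

Given a guess $p\in\X$ and a measured window $y\in\Y$, we define a new guess $p^+$. If $y=H(p)$, then $p^+=p$. Otherwise put
\begin{gather*}
r=\min\{|y-H(p)|,3\},\qquad d=\frac{y-H(p)}{|y-H(p)|},\\
\rho=\tau r/2,\qquad\bar p=(1-2\rho)p.
\end{gather*}
We take $\tau\le1/20$, so the ball of radius $2\rho$ about $\bar p$ lies in $\X$. The function
\[
\psi(\xi)=\frac{K\sqrt n}{\rho}\Bigl\langle d,\ H\Bigl(\bar p+\rho\,\Pi\frac{\xi}{K\sqrt n}\Bigr)\Bigr\rangle
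\]
is $1$-Lipschitz on $\R^n$, and one model call evaluates it. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_M$ and set
\begin{equation}\label{eq:update}
\hat\xi=\frac{\sum_ie^{\alpha\psi(\xi_i)}\xi_i}{\sum_ie^{\alpha\psi(\xi_i)}},\qquad p^+=\Pi\Bigl(p+\frac{cr}8\,\Pi\frac{\hat\xi}\alpha\Bigr).
\end{equation}

The observer starts from any $\hat x(0)\in\X$ and outputs $\phi_t(\hat x(0))$ on $[0,1)$. At time $j+1$ it takes $y=m(j+\cdot)|_{[0,1]}$ and performs $\lceil128(1+L)/c^2\rceil$ updates with fresh samples. The starting guess is $\hat x(0)$ if $j=0$, and $\phi_1(p_{j-1})$ otherwise. The result is called $p_j$, and the estimate on $[j+1,j+2)$ is $\hat x(t)=\phi_{t-j}(p_j)$.

\subsection{The ISS theorem}

\begin{theorem}[ISS of the particle observer]\label{thm:iss}
For every $\eta\in(0,1)$ there are $\tau,K,C_1,\eps_0,C>0$ such that the following holds for all $n\ge1$, all $0<\eps\le\eps_0$, and every system in $\Sys(n,1+\eps)$. The observer makes at most
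\[
C(1+L)\,n\exp\bigl(ne^{-(\beta-\eta)/\sqrt\eps}\bigr)
\]
calls per unit time. For all $x(0),\hat x(0)\in\X$, all $v$, and all $t\ge0$,
\begin{multline}\label{eq:iss}
\bigl(\E|\hat x(t)-x(t)|^2\bigr)^{1/2}\\
\le Ce^{2L}\bigl(e^{-t}|\hat x(0)-x(0)|+\|v\|_\infty\bigr).
\end{multline}
\end{theorem}

\begin{proof}
We first analyze one update. Suppose $|y-H(p_*)|\le\nu$ for some $p_*\in\X$, and put $R=|p_*-p|$. In Steps 1--3 we assume $R>0$ and $\nu\le\tau R$, and write $u=(p_*-p)/R$. We take $\eps\le\tau$, so that
\begin{equation}\label{eq:r}
(1-2\tau)R\le r=|y-H(p)|\le(1+\tau)R.
\end{equation}
By \eqref{eq:cond}, the restriction of $H$ to any segment in $\X$ is $\eps$-straight.

\emph{Step 1 (monotonicity above scale $\delta$).} We claim that, for $|q-\bar p|\le\rho$ and $\delta\rho\le s\le\rho$,
\begin{equation}\label{eq:mono}
\ip d{H(q+su)-H(q-su)}\ge2cs.
\end{equation}
Put $q'=q-\rho u$, so that $|q'-p|\le4\rho\le3\tau R$. Write $p_*-q'=R'u'$ with $|u'|=1$. Then $R'=(1+O(\tau))R$ and $u'=u+O(\tau)$, with absolute constants.

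Let $g$ be the derivative of $t\mapsto H(q'+tu')$ on $[0,R']$. Its mean is $(H(p_*)-H(q'))/R'$, which equals $d+O(\tau)$ by \eqref{eq:r}. By \eqref{eq:var} and Cauchy--Schwarz, its mean on $[0,2\rho]$ differs from this by at most $(\eps R'/\rho)^{1/2}=O(\sqrt{\eps/\tau})$. Replacing $u'$ by $u$ and using that $H$ is $1$-Lipschitz, we obtain
\[
\frac{H(q+\rho u)-H(q-\rho u)}{2\rho}=d+O\bigl(\tau+\sqrt{\eps/\tau}\bigr).
\]
Now apply Lemma~\ref{lem:turn} to $t\mapsto H(q+t\rho u)/\rho$ with $\beta'=\beta-\eta/2$. The chords at scales $s$ and $\rho$ make an angle of at most $\frac\pi2-\frac{\pi\eta}{4\beta}+o(1)$. Choose $\tau$ small, and then $\eps_0$ small. The angle between $d$ and the chord at scale $s$ is then at most $\frac\pi2-\frac{\pi\eta}{8\beta}$. That chord has length at least $s$, which proves \eqref{eq:mono}.

\emph{Step 2 (the exact weighted mean).} Let $\xi$ be standard Gaussian. Every $1$-Lipschitz $F$ satisfies $\E e^{\lambda(F-\E F)}\le e^{\lambda^2/2}$ and $\mathbb P(F-\E F>t)\le e^{-t^2/2}$ for $t>0$ \cite[Thms.~5.5, 5.6]{blm}. Thus $w=e^{\alpha(\psi-\E\psi)}$ satisfies
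\begin{equation}\label{eq:w}
\E w\ge1,\qquad\E w^2\le e^{2\alpha^2},\qquad\E w^4\le e^{8\alpha^2}.
\end{equation}
Put $\bar\xi=\E[w\xi]/\E w$. We show that
\begin{equation}\label{eq:mean}
|\bar\xi|\le\alpha,\qquad\ip{\bar\xi}u\ge c\alpha/2.
\end{equation}
The first bound follows from Gaussian integration by parts, $\E[w\xi]=\alpha\E[w\nabla\psi]$.

For the second, choose $K\ge5$ so that $2e^{2-(K-2)^2/4}\le c/4$. Reduce $\eps_0$ so that $4K\delta\le c$, which gives $1\le\alpha\le\sqrt n$. Let $\ell(\xi)=\ip\xi u-c\alpha$, and let $B$ be the ball with center $c\alpha u$ and radius $K\sqrt n-c\alpha$. It lies in $\{|\xi|\le K\sqrt n\}$ and is invariant under the reflection $\xi'=\xi-2\ell(\xi)u$.

Suppose $\xi\in B$ and $\ell(\xi)\ge K\delta\sqrt n$. Then \eqref{eq:mono}, with $s=\rho\ell(\xi)/(K\sqrt n)$, gives $\psi(\xi)-\psi(\xi')\ge2c\ell(\xi)$. Since $|\xi|^2-|\xi'|^2=4c\alpha\ell(\xi)$,
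\[
w(\xi)e^{-|\xi|^2/2}\ge w(\xi')e^{-|\xi'|^2/2}.
\]
Pairing $\xi$ with $\xi'$ shows that the part of $B$ where $|\ell|\ge K\delta\sqrt n$ contributes nonnegatively to $\E[w\ell]/\E w$. The rest of $B$ contributes at least $-K\delta\sqrt n\ge-c\alpha/4$.

Outside $B$ we have $|\xi|>(K-1)\sqrt n$, an event of probability at most $e^{-(K-2)^2n/2}$. Also $(\E\ell^4)^{1/4}\le2\alpha$. By H\"older's inequality and \eqref{eq:w}, this region contributes at most
\[
2\alpha\,e^{2\alpha^2-(K-2)^2n/4}\le c\alpha/4
\]
in absolute value. Hence $\ip{\bar\xi}u-c\alpha\ge-c\alpha/2$, proving \eqref{eq:mean}.

\emph{Step 3 (sampling error).} Write $\hat\xi-\bar\xi=U/Z$, where
\[
U=\frac1M\sum_iw(\xi_i)(\xi_i-\bar\xi),\qquad Z=\frac1M\sum_iw(\xi_i).
\]
We have $\E U=0$ and $(\E|\xi-\bar\xi|^4)^{1/4}\le3\sqrt n$. So \eqref{eq:w} gives $\E|U|^2\le9ne^{4\alpha^2}/M\le9/C_1$. Chebyshev's inequality gives $\mathbb P(Z<1/2)\le4/C_1$.

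Put $\hat u=\Pi(\hat\xi/\alpha)$. Since $\bar\xi/\alpha\in\X$ and $\alpha\ge1$, we have $|\hat u-\bar\xi/\alpha|\le\min\{2,|U|/Z\}$. For $C_1$ large,
\[
\E|\hat u-\bar\xi/\alpha|\le6/\sqrt{C_1}+8/C_1\le c/4.
\]
With \eqref{eq:mean}, this yields $\E\ip{\hat u}u\ge c/4$.

\emph{Step 4 (contraction of one update).} The projection $\Pi$ is nonexpansive, and $R/2\le r\le2R$ by \eqref{eq:r}. Hence
\[
\E|p^+-p_*|^2\le R^2-\frac{c^2}{16}rR+\frac{c^2}{64}r^2\le\Bigl(1-\frac{c^2}{64}\Bigr)R^2.
\]
In the remaining cases $\tau R\le\nu$, and then $|p^+-p_*|\le R+r\le2R+\nu\le3\nu/\tau$. Therefore, in every case,
\begin{equation}\label{eq:onestep}
\E|p^+-p_*|^2\le\Bigl(1-\frac{c^2}{64}\Bigr)|p-p_*|^2+\frac{9\nu^2}{\tau^2}.
\end{equation}

\emph{Step 5 (the observer).} On window $j$, take $p_*=x(j)$ and $\nu=\|v\|_\infty$. Iterating \eqref{eq:onestep} multiplies the mean squared error by at most $e^{-2(1+L)}$ and adds at most $576\nu^2/(c\tau)^2$. The map $\phi_1$ multiplies it by at most $e^{2L}$. Thus $E_j=\E|p_j-x(j)|^2$ satisfies
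\[
E_j\le e^{-2}E_{j-1}+576\nu^2/(c\tau)^2,
\]
with $E_{-1}=|\hat x(0)-x(0)|^2$. Summing this recursion and propagating for at most two time units gives \eqref{eq:iss}.

Each update uses $M+1$ calls, and propagation uses two per window. For small $\eps_0$,
\[
4\alpha^2\le4+64K^2\delta^2n/c^2\le4+ne^{-(\beta-\eta)/\sqrt\eps},
\]
which gives the stated number of calls.
\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Run the observer with $L=n$ and $\hat x(0)=0$, so that $S=0$. By \eqref{eq:iss}, its noise-free root-mean-square error is at most $1/8$ at a time $2n+O(1)$. The error is then at most $1/4$ with probability at least $3/4$. Counting the calls up to that time gives \eqref{eq:upper} and completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Further examples}

The systems \eqref{eq:hardsys} have $2n$ outputs and exponentially long descriptions. We remove each of these features in turn. In this section $\eps$ is small and fixed, so $\gamma$, $\delta$, $\zeta$, and $k$ from Section~\ref{sec:lower} do not depend on $n$.

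\subsection{A scalar output}

Append an oscillator $\dot q=2\pi\mathrm iq$, $q\in\mathbb C$, to \eqref{eq:hardsys}. On the invariant set $\X\times\{|q|=R\}$, measure only
\[
\sqrt2\,\operatorname{Re}\Bigl(q+\sum_{l=1}^{2n}h_l(x)(q/R)^{l+1}\Bigr).
\]
By Parseval's identity, the observability map is isometric to $(x,q)\mapsto\bigl(q,(h_l(x)(q/R)^{l+1})_l\bigr)$. Since $|h|\le1$ on $\X$, changing $q$ to $q'$ moves the second component by at most $(2n+1)|q-q'|/R$. The two constants in \eqref{eq:cond} therefore change by at most $(2n+1)/R$.

Given $\kappa>1$, take $\eps$ small and $R$ a large multiple of $n$. The condition number is then below $\kappa$. Step 4 of Section~\ref{sec:lower} applies unchanged to the initial states $(u_j,R)$, so the cost remains $e^{\Omega(n)}$.

\subsection{Explicit models}

\begin{proposition}[Observation and factoring]\label{prop:factor}
For every $\kappa>1$ there are systems in $\Sys(n_d,\kappa)$, $d=2,3,\dots$, with $n_d=O(d^2)$ and $f=0$, such that:
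\begin{enumerate}
\item Boolean circuits of size polynomial in $d$ and $M$ evaluate $h$ on $\X$ to accuracy $1/M$;
\item if polynomial-size Boolean circuits, reading finitely many digits of the noise-free measurement, locate every state within $1/4$, then polynomial-size circuits factor all products of two $d$-bit primes.
\end{enumerate}
\end{proposition}

\begin{proof}
We use DeVore's vectors \cite{devore}. Take a prime $q\in[Cd,2Cd]$, with $C$ a large constant, and let $n_d=q^2$. Regard a string $i\in\{0,1\}^{2d}$ as the coefficient list of a polynomial over $\mathbb F_q$. Let $u_i$ be $q^{-1/2}$ times the indicator of its graph. Distinct graphs share fewer than $2d$ points, so $|\ip{u_i}{u_j}|\le2/C$. For large $C$, Gershgorin's theorem gives \eqref{eq:rip}.

In \eqref{eq:hard}, sum only over the strings that encode two $d$-bit primes in nondecreasing order, and let $\sigma(i)$ encode their product. This map is injective, which is all that Steps 2 and 3 of Section~\ref{sec:lower} use. So \eqref{eq:hardsys} lies in $\Sys(n_d,\kappa)$ for small $\eps$, and \eqref{eq:tip} holds.

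For rational $x$ with $|x|\le2$, we can list all $i$ with $|\ip x{u_i}|>\delta'$, where $\delta'\le\min\{\delta,1/2\}$ is a fixed positive rational. Let $E\subset\mathbb F_q^2$ index the entries of $x$ of magnitude at least $\delta'/(2\sqrt q)$. Then $|E|\le16q/\delta'^2$. The other entries contribute at most $\delta'/2$ to $|\ip x{u_i}|$. By Cauchy--Schwarz, the graph of each required $i$ therefore contains more than $\delta'^2q/16$ points of $E$. For large $C$, this exceeds $\sqrt{2d|E|}$. The algorithm of \cite{gs} lists, in polynomial time, all polynomials of degree at most $2d$ that pass through more than $\sqrt{2d|E|}$ points of $E$.

Primality can be tested in polynomial time \cite{aks}, and the fixed Lipschitz curve $\gamma$ can be tabulated. This proves 1).

For 2), the product of the primes encoded by $j$ determines the measurement at $u_j$, by \eqref{eq:tip}. Each entry is either zero or one fixed number, whose digits can be built into the circuit. An estimate within $1/4$ of $u_j$ has $\ip{\hat x}{u_j}\ge3/4$. The list computed from $\hat x$ therefore contains $j$, and multiplication identifies it.
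\end{proof}

\section{Conclusion}

We have determined the conditioning at which nonlinear observation on the unit ball acquires superpolynomial worst-case cost, counted in weight bits and black-box model calls. The threshold is $\kappa-1\sim\beta^2/\log^2n$, and its constant comes from the fastest rotation of an almost isometric curve. Below it, an untrained particle observer is exact and ISS in mean square at polynomial cost. At any fixed $\kappa>1$, neither training nor residual correction avoids exponential cost. A scalability theorem for learned observers must therefore use a good initial estimate, or structure beyond smoothness and bi-Lipschitz observability.

Our lower bounds assume finitely many weight bits and concern the worst initial state. We have not settled the case $a=\beta^2$ or found the exact exponent at fixed $\kappa$. It also remains open whether a uniformly random initial state can be found at polynomial cost for some fixed $\kappa>1$.

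\end{document}
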